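# DIMENSION THRESHOLDS FOR THE JACKKNIFE EMPIRICAL LIKELIHOOD AND ITS PENALIZED VERSION UNDER GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An empirical likelihood built from $n$ independent copies of a symmetric vector with a density can accommodate about $n/2$ equations, and no other density does better. We show that this rule fails in both directions for the jackknife empirical likelihood (JEL). For pairwise-difference equations with bounded scores and $p$ Gaussian covariates, we obtain, under a nondegeneracy condition, the limit of the normalized JEL statistic and the critical value of $p/n$. For Wilcoxon rank regression, the critical value is a constant $\kappa_W<1/2$, numerically about 0.41, that depends on neither the error density nor the covariance matrix. Above $\kappa_W$, the JEL of a sparse model vanishes at every sparse parameter, so no penalty on the parameter can select that model. Below $\kappa_W$, a small best-subset penalty selects it consistently, provided that the errors are log-concave and there is a fixed number of strong signals. For probabilistic index models arising from transformation models with a positive continuous error density, the critical value is $\kappa_W$ without signal and equals one at every fixed positive signal strength.

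**Key words and phrases:** Convex hull, jackknife empirical likelihood, phase transition, probabilistic index model, rank regression, variable selection.

## 1. Introduction

Many rank-based procedures estimate a parameter $\theta\in R^p$ from U-type equations of the form
$$U_n(\theta)=\binom n2^{-1}\sum_{i<j}K_{ij}(\theta)(X_i-X_j)=0,\tag{1.1}$$
where $X_i\in R^p$ is a covariate and the score $K_{ij}=-K_{ji}$ compares observations $i$ and $j$. The jackknife empirical likelihood (JEL) of Jing, Yuan and Zhou (2009) applies the empirical likelihood (EL) to the pseudo values $\widehat V_i=nU_n-(n-1)U_{n-1}^{(-i)}$, where $U_{n-1}^{(-i)}$ omits observation $i$. Its negative log ratio is
$$\ell(\theta)=-\log\max\Big\{\prod_i nw_i: w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_i\widehat V_i(\theta)=0\Big\}=\sup_\lambda\sum_i\log\{1+\lambda^T\widehat V_i(\theta)\}.\tag{1.2}$$
Here $\log x=-\infty$ for $x\le0$, and $\ell(\theta)=\infty$ when no positive weights satisfy the constraints.

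Li, Xu, Zhao and Zhou (2023) let $p$ diverge, introduced a penalized JEL (PJEL), and proved its oracle property under regularity conditions. Their examples are probabilistic index models (PIMs), whose equations have the form (1.1). The method rests on the asymptotic independence of the pseudo values. We ask how many equations it can bear, and whether this number is the same as for independent vectors.

For independent vectors the answer is classical. The convex hull of $n$ i.i.d. vectors with a density on $R^p$ contains the origin with probability at most
$$P\{\mathrm{Bin}(n-1,1/2)\ge p\}\tag{1.3}$$
(Wagner and Welzl (2001)), with equality under central symmetry (Wendel (1962)). The barrier is therefore at $p/n=1/2$. Tsao (2004) drew attention to what Wendel's formula implies for EL confidence regions.

Limit theorems for the EL stop well short of this barrier; see Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009) and, for the penalized EL, Leng and Tang (2012). The fastest growth we know of is $p=o\{(n/\log n)^{2/3}\}$, due to Shen and Xu (2026). Larger dimensions have been reached by altering the likelihood, as in Lahiri and Mukhopadhyay (2012) and Chang, Tang and Wu (2018). Lv (2026) studies a JEL for rank regression with $p$ fixed. We know of no result on (1.2) when $p$ is proportional to $n$.

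We treat that regime for Gaussian covariates, and obtain three results.

(1). For bounded, nondegenerate scores, we find the limit of $\ell(\theta_0)/n$ and the critical value of $p/n$ beyond which the limit is infinite. For Wilcoxon scores, the critical value $\kappa_W$ is determined by two scalar equations and is strictly less than $1/2$.

(2). In Wilcoxon regression, $\kappa_W$ is also the threshold for selection by the PJEL. Above it, no penalty on $\theta$ can recover a sparse model. Below it, a best-subset penalty does so for log-concave errors and a fixed number of strong signals.

(3). For PIMs arising from transformation models with a positive continuous error density, the JEL at the true parameter is positive, with probability tending to one, whenever $\lim p/n\in(0,1)$ and the signal strength is fixed and nonzero. Thus pseudo values can violate (1.3).

Our main tool is the kinematic formula of Amelunxen et al. (2014), which is closely related to the escape theorem of Gordon (1988). Candès and Sur (2020) used it to decide when the logistic maximum likelihood estimate exists, and we follow them in separating the signal directions from the remaining Gaussian coordinates. Zhang (2026) studies related thresholds for Bradley–Terry regression. Describing the projections of a Gaussian cloud by their distance from a normal variable is an idea found in Montanari and Zhou (2022). What is particular to the jackknife is an integral operator that couples the pseudo values and moves the threshold.

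Section 2 gives the general limit and the Wilcoxon constant, Section 3 treats the PJEL, and Section 4 treats the PIM. The proofs are in the Supplementary Material that follows Section 4.

## 2. JEL with Proportionally Many Equations

Let $\mathbf X$ be the $n\times p$ covariate matrix, and put $\hat a_i=(n-1)^{-1}\sum_jK_{ij}$. Define the $n\times n$ matrix $A_n=A_n(\theta)$ by
$$(A_nv)_i=\hat a_iv_i-\frac1{n-1}\sum_{j=1}^n(K_{ij}+\hat a_j)v_j.\tag{2.1}$$
Then $\widehat V_i^T$ is the $i$th row of $A_n\mathbf X$ multiplied by $2(n-1)/(n-2)$. For bounded scores, each row of the second term in (2.1) has Euclidean norm $O(n^{-1/2})$, which accounts for the asymptotic independence of the pseudo values. The operator norm of that term need not be small.

We impose the following condition at the true value $\theta_0$.

**C1.** After a nonsingular linear transformation, $X_i=(Z(\xi_i)^T,W_i^T)^T$ and $K_{ij}(\theta_0)=K(\xi_i,\xi_j)$. The pairs $(\xi_i,W_i)$ are i.i.d., $\xi_i$ is a Euclidean random vector, and $W_i\sim N(0,I_{p-k})$ is independent of $\xi_i$. The vector $Z=Z(\xi)\in R^k$, $k\geq 0$, is square integrable, and $K$ is antisymmetric with $|K|\le1$. The law of $\xi$ and the functions $Z$ and $K$ do not depend on $n$.

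The transformation does not change $\ell$. Let $g\sim N(0,1)$ be independent of $\xi$. Let $\mathcal H$ be the space of square integrable functions of $(\xi,g)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. With primes denoting an independent copy, set $a(\xi)=E\{K(\xi,\xi')\mid\xi\}$ and
$$\mathcal Ay=ay+By,\qquad By(\xi)=-E\big[\{K(\xi,\xi')+a(\xi')\}\,y(\xi',g')\mid\xi\big].\tag{2.2}$$
The bounded operator $\mathcal A$ is the population version of $A_n$.

**C2.** $a(\xi)\ne0$ almost surely, and $\gamma=0$ is the only vector for which $\mathcal A(\gamma^TZ)\ge0$ almost surely.

For $0<\kappa<1$, let $\mathcal C_\kappa=\{y\in\mathcal H:\langle y,g\rangle\ge\sqrt{1-\kappa}\,\|y\|\}$. Write $\Psi(y)=E\log(1+\mathcal Ay)$, and define
$$L(\kappa)=\sup\{\Psi(y+\gamma^TZ):y\in\mathcal C_\kappa,\ \gamma\in R^k\},$$
$$\kappa^*=\inf\{\|y-g\|^2:\ \mathcal A(y+\gamma^TZ)\ge0\text{ a.s. for some }\gamma\in R^k\}.$$

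**Theorem 1.** *Suppose that* C1 *and* C2 *hold and that $p/n\to\kappa\in(0,1)$.*

(i) *If $\kappa<\kappa^*$, then $L(\kappa)<\infty$ and $\ell(\theta_0)/n\xrightarrow{p}L(\kappa)$.*

(ii) *If $\kappa>\kappa^*$, then $\ell(\theta_0)/n\xrightarrow{p}\infty$. If, in addition, $\mathcal Ay_1\ge1$ a.s. for some $y_1\in\mathcal H$, then $P\{\ell(\theta_0)=\infty\}\to1$.*

The constant $\kappa^*$ can be evaluated for Wilcoxon rank regression, in which
$$Y_i=X_i^T\theta_0+\varepsilon_i,\qquad K_{ij}(\theta)=\operatorname{sgn}\{Y_i-Y_j-(X_i-X_j)^T\theta\}.\tag{2.3}$$
Here the observations are i.i.d., $X_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, $\varepsilon_i$ is independent of $X_i$ and has a fixed density, and $\operatorname{sgn}0=0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(s)=E(g+s)_+=\phi(s)+s\Phi(s)$.

**Theorem 2.** *The equations*
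$$\int_0^1\psi\Big(\alpha t-\frac\beta t\Big)\frac{dt}t=2\alpha,\qquad\int_0^1\psi\Big(\alpha t-\frac\beta t\Big)t\,dt=\frac{4\alpha}3-2\beta\tag{2.4}$$
*have a unique solution with $\alpha,\beta>0$, and*
$$\kappa_W:=\int_0^1\Phi\Big(\alpha t-\frac\beta t\Big)dt\in\Big(0,\frac12\Big).$$
*In model* (2.3), *let $p/n\to\kappa\in(0,1)$. If $\kappa<\kappa_W$, then $\ell(\theta_0)/n$ converges in probability to a finite constant depending only on $\kappa$. If $\kappa>\kappa_W$, then $P\{\ell(\theta_0)=\infty\}\to1$.*

Numerical quadrature gives $\alpha\approx0.33$, $\beta\approx0.12$ and $\kappa_W\approx0.41$. The proofs do not use these values.

The Hájek projections of the Wilcoxon kernel are i.i.d. and symmetric, so their threshold is exactly $1/2$. When $\kappa_W<\kappa<1/2$, the convex hull of the projections thus contains the origin with probability tending to one. In the same range, every confidence region $\{\theta:\ell(\theta)\le c_n\}$ with $c_n<\infty$ has coverage tending to zero, however $c_n$ is calibrated.

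## 3. PJEL

The PJEL estimator of Li et al. (2023) minimizes
$$\ell_p(\theta)=\ell(\theta)+n\sum_{j=1}^pp_\tau(|\theta_j|),\tag{3.1}$$
where $p_\tau\ge0$ is a penalty. Theorem 2 concerns the single point $\theta_0$, whereas selection depends on $\ell$ at all sparse points. The next theorem shows that the same constant governs both. We write $\|\theta\|_0$ for the number of nonzero coordinates of $\theta$.

**Theorem 3.** *Consider model* (2.3).

(i) *Suppose that $\liminf p/n>\kappa_W$. There is a $c>0$ such that, if $\|\theta_0\|_0\le cn/\log p$, then*
$$P\{\ell(\theta)=\infty\text{ for every }\theta\text{ with }\|\theta\|_0\le cn/\log p\}\to1.$$

(ii) *Suppose that $p/n\to\kappa\in(0,\kappa_W)$, the error density is log-concave, and $d=\|\theta_0\|_0$ is fixed. Suppose also that the smallest eigenvalue of $\Sigma$ and the nonzero $|\theta_{0j}|$ are at least a fixed $b>0$. There is a $\tau_0>0$ such that, for every fixed $\tau\in(0,\tau_0)$, any global minimizer $\hat\theta$ of* (3.1) *with $p_\tau(x)=\tau I(x\ne0)$ satisfies*
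$$P(\operatorname{supp}\hat\theta=\operatorname{supp}\theta_0)\to1,\qquad\|\hat\theta-\theta_0\|_2\xrightarrow{p}0.$$

Part (i) rules out the oracle property for every penalty in (3.1), including the lasso and SCAD, and for every tuning rule. It does not apply to methods that also penalize $\lambda$, such as that of Chang, Tang and Wu (2018). Part (ii) shows that the constant in part (i) cannot be lowered.

## 4. The Probabilistic Index Model

Let $Y_i=H(X_i^T\theta_0+\varepsilon_i)$, where $H$ is strictly increasing, $X_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $\varepsilon_i$ is independent of $X_i$ with a fixed positive continuous density on $R$. If $G$ is the distribution function of $\varepsilon_1-\varepsilon_2$, this is a PIM with link $G^{-1}$ (Thas et al. (2012)). The equations of De Neve and Thas (2015) are (1.1) with
$$K_{ij}(\theta)=I(Y_j<Y_i)+\tfrac12I(Y_j=Y_i)-G\{(X_i-X_j)^T\theta\}.\tag{4.1}$$
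Normal errors with variance $1/2$ give the probit link, and logarithms of standard exponential variables give the logit link. These are the two response models simulated by Li et al. (2023), here with Gaussian covariates.

**Theorem 4.** *In this model, let $\theta_0^T\Sigma\theta_0=\sigma^2$ be fixed, and let $p/n\to\kappa\in(0,1)$.*

(i) *If $\sigma=0$, the conclusions of Theorem 2 hold, with threshold $\kappa_W$.*

(ii) *If $\sigma>0$, then $\kappa^*=1$ and $\ell(\theta_0)/n\xrightarrow{p}L(\kappa)\le\log2$. In particular, $P\{\ell(\theta_0)<\infty\}\to1$.*

The jump has a simple explanation. An observation with $K_{ij}=0$ for all $j$ has pseudo value $-nU_n/(n-2)$, which points away from the mean $U_n$ of the pseudo values. The adjusted EL of Chen, Variyath and Abraham (2008) adds a point of this kind artificially. When $\sigma>0$, observations with a large index and a large response have scores near zero, so the jackknife supplies approximations to such a point by itself.

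Our results leave open the critical case $\kappa=\kappa^*$, non-Gaussian designs, and the limiting distribution of $\hat\theta$ in Theorem 3(ii).

## Supplementary Material

### S1. Notation and two lemmas

Put $R_i=\sum_jK_{ij}(X_i-X_j)$. The sum in (1.1) equals $(n-1)\sum_j\hat a_jX_j$, and deleting observation $i$ reduces it by $R_i$. Hence $\widehat V_i=2(n-2)^{-1}(R_i-\sum_j\hat a_jX_j)$, which is the assertion following (2.1). Therefore
$$\frac{\ell(\theta)}n=\sup_{v\in\operatorname{col}(\mathbf X)}\Psi_n(v),\qquad\Psi_n(v)=\frac1n\sum_i\log\{1+(A_nv)_i\},\tag{S.1}$$
where $\operatorname{col}$ denotes the column space. In particular, $\ell(\theta)=\infty$ if $A_nv>0$ coordinatewise for some $v\in\operatorname{col}(\mathbf X)$.

On $R^n$, let $\langle u,v\rangle_n=u^Tv/n$, with norm $\|\cdot\|_n$. Let $g_1,g_2,\ldots$ be i.i.d. standard normal and independent of the data. For $y\in\mathcal H$, the bold letter $\mathbf y$ denotes the vector with entries $y(\xi_i,g_i)$. The matrices $\mathbf Z$ and $\mathbf W$ have rows $Z(\xi_i)^T$ and $W_i^T$. Put
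$$\Gamma_\kappa(y)=\langle y,g\rangle-\sqrt{1-\kappa}\,\|y\|,\qquad\mathcal C_{n,\kappa}=\{v\in R^n:\langle v,\mathbf g\rangle_n\ge\sqrt{1-\kappa}\,\|v\|_n\}.$$
The function $\Gamma_\kappa$ is concave. If $\Gamma_\kappa(y)>0$, then $P(\mathbf y\in\mathcal C_{n,\kappa})\to1$. Moreover, $\|y-g\|^2<\kappa$ implies $\Gamma_\kappa(y)>0$, because then $2\langle y,g\rangle>\|y\|^2+1-\kappa$.

**Lemma 1.** *Let $\mathcal S\subset R^n$ be a nonrandom convex set, and let $\mathbf W$ be an $n\times m$ standard Gaussian matrix. For $\kappa\in(0,1)$, $\delta>0$ and $n\ge n_0(\delta)$, the following hold.*

(a) *If $P(\mathcal S\cap\mathcal C_{n,\kappa}\ne\emptyset)\ge1/2$ and $m\ge(\kappa+\delta)n$, then $P\{\mathcal S\cap\operatorname{col}(\mathbf W)=\emptyset\}\le4e^{-\delta^2n/32}$.*

(b) *If $P(\mathcal S\cap\mathcal C_{n,\kappa}=\emptyset)\ge1/2$ and $m\le(\kappa-\delta)n$, then $P\{\mathcal S\cap\operatorname{col}(\mathbf W)\ne\emptyset\}\le4e^{-\delta^2n/32}$.*

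**Proof.** For a convex cone $C$, let $\Pi$ be the projection onto its closure. Its statistical dimension is $\Delta(C)=nE\|\Pi\mathbf g\|_n^2$. Theorem I and Proposition 2.4 of Amelunxen et al. (2014) give the following for a uniformly random $m$-dimensional subspace. If $\Delta(C)+m\ge n+s\sqrt n$, the subspace shares a ray with $C$ with probability at least $1-4e^{-s^2/8}$. If $\Delta(C)+m\le n-s\sqrt n$, it does so with probability at most $4e^{-s^2/8}$.

The lemma is trivial if $\mathcal S$ is empty, if $0\in\mathcal S$, or if $m\ge n$. Otherwise, let $C$ be the cone generated by $\mathcal S$. A subspace meets $\mathcal S$ exactly when it shares a ray with $C$, and
$$\|\Pi\mathbf g\|_n=\sup_{v\in\mathcal S}(\langle v,\mathbf g\rangle_n)_+/\|v\|_n.$$
This variable has variance at most $1/n$, by the Gaussian Poincaré inequality. Thus $\Delta(C)\ge(1-\kappa)n-O(\sqrt n)$ in case (a), and $\Delta(C)\le(1-\kappa)n+O(\sqrt n)$ in case (b), with absolute constants. Take $s=\delta\sqrt n/2$. ∎

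**Lemma 2.** *Under* C1, *for every $y\in\mathcal H$, we have $\max_i|(A_n\mathbf y)_i-\mathcal Ay(\xi_i,g_i)|\xrightarrow{p}0$.*

**Proof.** Write $a_i=a(\xi_i)$ and $y_i=y(\xi_i,g_i)$. Hoeffding's inequality, conditional on $(\xi_i,g_i)$, gives
$$P\Big(\max_i|\hat a_i-a_i||y_i|>\delta\Big)\le2nE\exp\{-(n-1)\delta^2/(2y^2)\}.$$
The right side tends to zero by dominated convergence, because $n\exp\{-(n-1)\delta^2/(2y^2)\}\le C_\delta y^2$. This handles the first term of (2.1).

For bounded $y$, the second term of (2.1) approaches $By(\xi_i)$ uniformly in $i$, by Hoeffding's inequality and a union bound. In general, let $y^M$ be $y$ clipped to $[-M,M]$. Replacing $y$ by $y^M$ changes the second term by at most $2(n-1)^{-1}\sum_j|y_j-y_j^M|$, and changes $By$ by at most $2E|y-y^M|$. Let $n\to\infty$ and then $M\to\infty$. ∎

### S2. Proof of Theorem 1

For a level $\rho$, define the convex set
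$$\mathcal S_\rho=\{v\in R^n:\Psi_n(v+\mathbf Z\gamma)\ge\rho\text{ for some }\gamma\}.$$
It depends only on $\xi_1,\ldots,\xi_n$, and we apply Lemma 1 conditionally on these variables.

*Step 1: the lower bound.* Let $\rho<L(\kappa)$, where $L(\kappa)$ may be infinite. Choose $x=y+\gamma^TZ$ with $y\in\mathcal C_\kappa$ and $\Psi(x)>\rho$. Let $y_0$ be a small multiple of $g^M$, with $M$ large, so that $\Gamma_\kappa(y_0)>0$ and $|\mathcal Ay_0|\le1/2$. Replacing $x$ by $(1-\delta)x+\delta y_0$ with $\delta$ small, and using concavity, we may assume that
$$\Psi(x)>\rho,\qquad1+\mathcal Ax\ge\delta/2,\qquad\Gamma_{\kappa'}(y)>0\ \text{ for some }\kappa'<\kappa.\tag{S.2}$$
Lemma 2 and the law of large numbers give $\Psi_n(\mathbf x)\xrightarrow{p}\Psi(x)$. Hence $\mathbf y\in\mathcal S_\rho\cap\mathcal C_{n,\kappa'}$ with probability tending to one. By Lemma 1(a) and (S.1), $P\{\ell(\theta_0)\ge n\rho\}\to1$.

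*Step 2: part (ii).* If $\kappa>\kappa^*$, there is an $x=y+\gamma^TZ$ with $\mathcal Ax\ge0$ and $\|y-g\|^2<\kappa$. The function $\mathcal Ax$ is not zero. Otherwise $a\neq 0$ would make $y$ a function of $\xi$ alone, so that $\|y-g\|\ge1$. Thus $\Psi(sx)\to\infty$ as $s\to\infty$, so $L(\kappa)=\infty$ and Step 1 applies.

Suppose also that $\mathcal Ay_1\ge1$. For small $\delta$, we have $\mathcal A(x+\delta y_1)\ge\delta$ and $\Gamma_{\kappa'}(y+\delta y_1)>0$ for some $\kappa'<\kappa$. Lemmas 2 and 1(a), applied to $\{v:A_n(v+\mathbf Z\gamma)>0\text{ for some }\gamma\}$, give $P\{\ell(\theta_0)=\infty\}\to1$.

*Step 3: the limiting problem when $\kappa<\kappa^*$.* We first note that
$$y\in\mathcal C_\kappa\ \text{ and }\ \mathcal A(y+\gamma^TZ)\ge0\quad\Longrightarrow\quad y=0,\ \gamma=0.\tag{S.3}$$
Indeed, if $y\ne0$, some positive multiple of $y$ has squared distance at most $\kappa<\kappa^*$ from $g$, which is impossible. So $y=0$, and C2 gives $\gamma=0$.

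Let $\mathcal U$ be the set of positive, rational-valued simple functions over a countable algebra generating the Borel sets of the $(\xi,g)$-space. Then
$$\Psi(x)=\inf_{u\in\mathcal U}\{\langle u,\mathcal Ax\rangle+E(u-1-\log u)\}.\tag{S.4}$$
To see this, note that $\min_{1/M\le u\le M}(uz+u-1-\log u)$ decreases to $\log(1+z)$ as $M\to\infty$, for every real $z$. Apply monotone convergence, and approximate the bounded pointwise minimizers by members of $\mathcal U$. By (S.4), $\Psi$ is weakly upper semicontinuous.

Let $\kappa_j\to\kappa$, $y_j\in\mathcal C_{\kappa_j}$ and $\mathcal A(y_j+\gamma_j^TZ)\ge-1$. We claim that $N_j=\|y_j\|+\|\gamma_j\|_2$ is bounded. If not, divide by $N_j$ and take a weak limit $(y,\gamma)$ along a subsequence with $N_j\to\infty$. The limit satisfies the hypotheses of (S.3). It also satisfies
$$\langle y,g\rangle/\sqrt{1-\kappa}+\|\gamma\|_2\ge1,\tag{S.5}$$
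which is a contradiction. Weak compactness and upper semicontinuity now show that $L(\kappa)$ is finite and attained, and that $L$ is right continuous at $\kappa$.

*Step 4: the upper bound.* Fix $\kappa<\kappa^*$ and $\rho>L(\kappa)$. We show that, almost surely, $\mathcal S_\rho\cap\mathcal C_{n,\kappa}=\emptyset$ for all large $n$.

Let $\mathcal F$ be the rational linear span of $\mathcal U$, $\mathcal A^*\mathcal U$, $g$ and the coordinates of $Z$. This set is countable. Work on an event of probability one on which, for all $f\in\mathcal F$ and $u\in\mathcal U$, the strong law holds for $f^2$ and for $u-1-\log u$, and
$$\max_i|(A_n^T\mathbf u)_i-\mathcal A^*u(\xi_i,g_i)|\to0.$$
The last property follows from Hoeffding's inequality and the Borel–Cantelli lemma.

Suppose that $v_n\in\mathcal C_{n,\kappa}$ and that $\|v_n\|_n+\|\gamma_n\|_2$ is bounded. Along a diagonal subsequence, $\gamma_n\to\gamma$, and $\|v_n\|_n$ and all the $\langle v_n,\mathbf f\rangle_n$ converge. By the Riesz theorem, the latter limits equal $\langle y,f\rangle$ for some $y\in\mathcal H$ with $\|y\|\le\lim\|v_n\|_n$. Consequently,
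$$y\in\mathcal C_\kappa,\qquad\langle\mathbf u,A_n(v_n+\mathbf Z\gamma_n)\rangle_n\to\langle u,\mathcal A(y+\gamma^TZ)\rangle\quad(u\in\mathcal U).\tag{S.6}$$

Now suppose that $v_n\in\mathcal C_{n,\kappa}$ and $\Psi_n(v_n+\mathbf Z\gamma_n)\ge\rho$ for infinitely many $n$. Then $A_n(v_n+\mathbf Z\gamma_n)\ge-1$. If $\|v_n\|_n+\|\gamma_n\|_2$ tends to infinity along a subsequence, divide by it and apply (S.6). The limit has $\mathcal A(y+\gamma^TZ)\ge0$ and satisfies (S.5), contradicting (S.3). So the sequence is bounded. For each $u\in\mathcal U$,
$$\rho\le\langle\mathbf u,A_n(v_n+\mathbf Z\gamma_n)\rangle_n+\frac1n\sum_i(u_i-1-\log u_i).$$
By (S.6) and (S.4), $\rho\le\Psi(y+\gamma^TZ)\le L(\kappa)$, which is again a contradiction.

By right continuity, the same conclusion holds with $\kappa$ replaced by some $\kappa'\in(\kappa,\kappa^*)$ for which $L(\kappa')<\rho$. Lemma 1(b) then gives $P\{\ell(\theta_0)\le n\rho\}\to1$. Together with Step 1, this proves (i). ∎

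### S3. Proof of Theorem 2

Let $F$ be the distribution function of $\varepsilon$, and take $\xi=t=2F(\varepsilon)-1$, which is uniform on $(-1,1)$. Conditions C1 and C2 hold with $k=0$, $K(t,t')=\operatorname{sgn}(t-t')$ and $a(t)=t$. Writing $\bar y(t)=E(y\mid t)$, we have
$$By(t)=\frac12\int_{-1}^1\{\operatorname{sgn}(r-t)-r\}\bar y(r)\,dr,\qquad(By)'=-\bar y.\tag{S.7}$$
In particular, $\mathcal Ag=tg$ and $\mathcal At=t^2/2+1/6$. So the additional hypothesis of Theorem 1(ii) holds with $y_1=6t$. It remains to evaluate $\kappa^*$.

*Step 1: a rank-two identity.* We have $\mathcal A^*u=tu+N(t)$, where
$$N(t)=\frac12\int_{-1}^1\{\operatorname{sgn}(t-r)-t\}\bar u(r)\,dr.$$
Thus $N(\pm1)=0$ and $N'=\bar u-Eu$. Since $2tNN'+N^2=(tN^2)'$ integrates to zero,
$$\|\mathcal A^*u\|^2=E(t^2u^2)+2E(u)E(tN).$$
Integration by parts gives $2E(tN)=E\{(1-t^2)N'\}=E\{(1/3-t^2)u\}$. With $M=Eu$ and $Q=E\{(1/3-t^2)u\}$, we obtain
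$$\|\mathcal A^*u\|^2=E(t^2u^2)+MQ,\qquad\mathcal A\mathcal A^*u=t^2u+\tfrac12\{(1/3-t^2)M+Q\}.\tag{S.8}$$
The second formula follows from the first by polarization.

*Step 2: (2.4) has a solution.* Denote its two integrals by $I(\alpha,\beta)$ and $J(\alpha,\beta)$. The function $I$ is continuous, and it decreases strictly from $\infty$ to $0$ as $\beta$ runs over $(0,\infty)$. So $I=2\alpha$ has a unique root $\beta(\alpha)$, which is continuous in $\alpha$. Since $I(\alpha,\beta)\ge I(0,\beta)>0$, we have $\beta(\alpha)\to\infty$ as $\alpha\downarrow0$.

Because $\psi$ is increasing and 1-Lipschitz, $I(\alpha,1)\le\alpha+I(0,1)$ and $J\le\alpha/3+1$. The first bound gives $\beta(\alpha)<1$ for large $\alpha$. Hence $J\{\alpha,\beta(\alpha)\}+2\beta(\alpha)-4\alpha/3$ is positive for small $\alpha$ and negative for large $\alpha$, and so has a zero.

*Step 3: the projection.* Given any solution of (2.4), put
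$$s=\alpha|t|-\beta/|t|,\qquad\tilde g=g\operatorname{sgn}t,\qquad z=(\tilde g+s)_+,\qquad u=z/|t|.$$
Then $u\ge0$, and $u\in\mathcal H$ because $\beta>0$. By (2.4), $M=2\alpha$ and $Q=2\beta-2\alpha/3$. Hence (S.8) gives $\mathcal A\mathcal A^*u=|t|(z-s)$. For $c=\mathcal A^*u$, it follows that
$$\mathcal A(g-c)=|t|(\tilde g+s-z)\le0,\qquad\langle c,g-c\rangle=\langle u,\mathcal A(g-c)\rangle=0.$$
Also, $c$ is in the polar of the cone $\mathcal K=\{y:\mathcal Ay\le0\}$. Therefore $g-c$ is the projection of $g$ onto $\mathcal K$. The isometry $y(t,g)\mapsto y(t,-g)$ preserves $\mathcal K$, so $g$ is equally far from $\mathcal K$ and $-\mathcal K$. Thus
$$\kappa^*=\|c\|^2=\langle c,g\rangle=E(\tilde gz)=E\Phi(s)=\kappa_W>0.$$
The projection is unique and $E(cg\mid t)=\Phi(s)$, so the solution of (2.4) is unique.

*Step 4: $\kappa_W<1/2$.* By (S.8),
$$\kappa_W=2\langle c,g\rangle-\|c\|^2=1-E(z-\tilde g)^2-MQ.$$
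Let $m_0=E\tilde g_+$ and $f(t)=\psi\{s(t)\}/m_0$. Define $\delta\geq 0$, $P_0$ and $Q_0$ by
$$3\delta^2=\int_0^1(f-1)^2dt,\qquad P_0=\int_0^1tf\,dt,\qquad Q_0=\int_0^1\Big(\frac1{3t}-t\Big)f\,dt.$$
Then $\delta>0$ because $f(0+)=0$. Also, $M=3m_0(P_0+Q_0)$ and $Q=m_0Q_0$. Since $z\ge0$, we have $(z-\tilde g)^2\ge\tilde g_-^2+(z-\tilde g_+)^2$. Jensen's inequality, conditional on $t$, now gives
$$\kappa_W\le\tfrac12-3m_0^2(\delta^2+Q_0^2+P_0Q_0).$$
This suffices if $Q_0\ge0$.

Otherwise, put $x=-Q_0>0$ and $w(t)=\min\{1,1/(3t)\}-t$. Direct integration gives
$$\int_0^1w^2dt=\frac13,\qquad b_0:=\int_0^1w\,dt=\frac{\log3}3-\frac16>\frac16.$$
By the Cauchy–Schwarz inequality, $P_0\le1/2+\delta$ and $Q_0\ge\int_0^1 wf\,dt\ge b_0-\delta$. So $\delta\ge x+b_0$, and
$$\delta^2+x^2-P_0x\ge\delta(\delta-x)+x^2-\frac x2\ge(x-b_0)^2+\Big(3b_0-\frac12\Big)x>0.$$
This completes the proof. ∎

### S4. Proof of Theorem 3

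We retain the notation of Section S3.

*Step 1: reduction to finitely many convex sets.* Let $S\supseteq\operatorname{supp}\theta_0$ with $|S|\le D$. There are at most $(p+1)^D$ such sets. Regressing the other covariates on $X_S$ gives
$$\operatorname{col}(\mathbf X)=\operatorname{col}(\mathbf X_S)+\operatorname{col}(\mathbf W),$$
where $\mathbf W$ is a standard Gaussian matrix with $p-|S|$ columns, independent of $\mathcal D_S=(\mathbf X_S,\varepsilon_1,\ldots,\varepsilon_n)$.

For $\theta$ supported on $S$, the matrix $A_n(\theta)$ is determined by the signs of $N=\binom n2$ affine functions of $\theta$ whose coefficients depend on $\mathcal D_S$. By the usual count of the faces of a hyperplane arrangement, it takes at most $\sum_{j\le D}2^j\binom Nj\le n^{2D}$ values. We apply Lemma 1(a), conditionally on $\mathcal D_S$, to one convex set for each pair $(S,A_n(\theta))$. The total failure probability is at most
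$$4(p+1)^Dn^{2D}e^{-c_1n},\tag{S.9}$$
where $c_1>0$ depends only on the gap $\delta$ in that lemma.

To construct points in these sets, fix $\mathcal D_S$ and $\theta$. Order the residuals $e_i=Y_i-X_i^T\theta$, breaking ties by index. Draw an independent uniform sample of size $n$ from $(-1,1)$, and label it $t_1,\ldots,t_n$ so that its order agrees with that of the residuals. Up to relabeling, the pairs $(t_i,g_i)$ form an i.i.d. sample. Hence Lemma 2 and the law of large numbers apply to $\mathbf y=(y(t_i,g_i))_i$ and to the matrix $\tilde A_n$ built from the $t_i$. The error probabilities do not depend on $S$, $\mathcal D_S$ or $\theta$.

Almost surely, no $|S|+2$ of the points $(X_{iS},\varepsilon_i)$ lie on a hyperplane. Each residual is therefore tied with at most $D$ others, and (2.1) gives
$$\|\{A_n(\theta)-\tilde A_n\}\mathbf y\|_\infty\le4D\|\mathbf y\|_\infty/(n-1).\tag{S.10}$$

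*Step 2: part (i).* Fix $\kappa'$ with $\kappa_W<\kappa'<\min(1,\liminf p/n)$. Add a small multiple of $t$ to a near-minimizer in the definition of $\kappa^*$. This gives $y$ with $\|y-g\|^2<\kappa'$ and $\mathcal Ay\ge\delta>0$.

We may take $y$ bounded, for the following reason. The function $By$ is continuous, and $By(0)\ge\delta$, since otherwise $|y|$ would exceed a multiple of $1/|t|$ near zero and could not be square integrable. Hence $M|t|+By(t)\ge\delta/2$ for all $t$, once $M$ is large. The clipped function $y^M$ satisfies $ty^M\ge\min(ty,M|t|)$, and $By^M\to By$ uniformly. Thus $\mathcal Ay^M\ge\delta/4$ and $\|y^M-g\|^2<\kappa'$ for large $M$.

Take $D=\lfloor2cn/\log p\rfloor=o(n)$. By Lemma 2 and (S.10), the vector $\mathbf y$ lies in $\{v:A_n(\theta)v>0\}\cap\mathcal C_{n,\kappa'}$ with conditional probability tending to one, uniformly in $S$ and $\theta$. For small $c$, (S.9) tends to zero. So, with probability tending to one, each of these sets meets $\operatorname{col}(\mathbf X)$. Taking $S=\operatorname{supp}\theta\cup\operatorname{supp}\theta_0$ proves (i).

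*Step 3: two uniform bounds imply part (ii).* Write $L=L(\kappa)$ and $\sigma(\theta)^2=(\theta-\theta_0)^T\Sigma(\theta-\theta_0)$. We shall prove the following for each fixed $D_0$.

(a) $\inf\{\ell(\theta)/n:\|\theta\|_0\le D_0\}\ge L-o_p(1)$.

(b) For each $\sigma_0>0$, there is a $\delta_0>0$ such that, with probability tending to one, $\ell(\theta)/n\ge L+\delta_0$ whenever $\|\theta\|_0\le D_0$ and $\sigma(\theta)\ge\sigma_0$.

Take $\delta_0$ from (b) with $D_0=d$ and $\sigma_0=b^{3/2}$, and set $\tau_0=\delta_0/(d+1)$. The criterion $\ell_p$ takes finitely many values, so a minimizer exists. By Theorem 1,
$$\ell_p(\hat\theta)/n\le\ell_p(\theta_0)/n=L+\tau d+o_p(1).$$
The following statements then hold with probability tending to one. Since $\ell\ge0$, we have $\|\hat\theta\|_0\le d+(L+1)/\tau$, and (a) improves this to $\|\hat\theta\|_0\le d$. Omitting a true variable would give $\sigma(\hat\theta)\ge b^{3/2}$, which (b) excludes because $\tau d<\delta_0$. So the supports agree, and hence $\ell(\hat\theta)\le\ell(\theta_0)$. Applying (b) with arbitrary $\sigma_0$ gives $\sigma(\hat\theta)\xrightarrow{p}0$, and consistency follows.

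From now on, $D=D_0+d$ is fixed. For any $y\in\mathcal H$, we have $\|\mathbf y\|_\infty=o_p(\sqrt n)$, so (S.10) is negligible. We use the convex sets
$$\mathcal S_{\theta,\rho}=\{v:\Psi_n(v)\ge\rho\}+\operatorname{col}(\mathbf X_S),$$
with $\Psi_n$ computed from $A_n(\theta)$. For $\rho<L$, the function in (S.2) gives a point of $\mathcal S_{\theta,\rho}\cap\mathcal C_{n,\kappa'}$ with conditional probability tending to one. With (S.9), this proves (a). The next two steps prove (b).

*Step 4: a wrong parameter supplies a direction of ascent.* Let $x\sim N(0,1)$ be independent of $\varepsilon$, and let $F_\sigma$ be the distribution function of $\varepsilon+\sigma x$. Put
$$T_\sigma=2F_\sigma(\varepsilon+\sigma x)-1,\qquad q_\sigma(t)=E(x\mid T_\sigma=t).$$
By log-concavity, the conditional laws of $x$ given $\varepsilon+\sigma x$ have monotone likelihood ratio. Hence $q_\sigma$ is nondecreasing. By (S.7),
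$$\mathcal Aq_\sigma(t)=Bq_\sigma(0)+\int_0^t\{q_\sigma(t)-q_\sigma(r)\}dr\ge Bq_\sigma(0)=\frac12\int_0^1(1-r)\{q_\sigma(r)-q_\sigma(-r)\}dr.$$
The last integral is positive, since $\operatorname{cov}(x,\varepsilon+\sigma x)>0$ prevents $q_\sigma$ from being constant.

We also have $Bq_\sigma(0)=E\{x(\operatorname{sgn}T_\sigma-T_\sigma)\}$. By dominated convergence, this is continuous in $\sigma\in[\sigma_0,\infty]$, where $T_\infty=2\Phi(x)-1$. It is positive at $\sigma=\infty$ as well. Hence $\mathcal Aq_\sigma\ge c_0>0$ for all $\sigma\ge\sigma_0$.

Let $y^*\in\mathcal C_\kappa$ attain $L$. For $M$ large and $\delta$ small, $y=g^M+\delta t$ is bounded, lies in $\mathcal C_\kappa$, and has $E\mathcal Ay>0$. Small multiples of it show that $L>0$, so $y^*\ne0$.

The function $y_0$ of Section S2 verifies Slater's condition. There is therefore a multiplier $\nu\ge0$ such that $\Psi(y)+\nu\Gamma_\kappa(y)\le L$ for all $y\in\mathcal H$. Put $m_1=E(1+\mathcal Ay^*)$. The function $r\mapsto\log(1+\delta c_0/r)$ is convex, so Jensen's inequality gives
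$$\Psi(y^*+\delta q_\sigma)\ge L+\log(1+\delta c_0/m_1)\qquad(\delta>0).$$
Since $\langle q_\sigma,g\rangle=0$ and $\Gamma_\kappa(y^*)\ge0$, it follows that
$$\log(1+\delta c_0/m_1)\le\nu\sqrt{1-\kappa}\,(\|y^*+\delta q_\sigma\|-\|y^*\|).$$
Divide by $\delta$ and let $\delta\downarrow0$. We find that $\nu>0$ and that $\langle y^*,q_\sigma\rangle\ge\mu$ for some $\mu>0$ and all $\sigma\ge\sigma_0$.

Now set $y=y^*+\omega t$, with $\omega>0$ so small that $\|y\|^2-\mu^2/2<\|y^*\|^2$. We have $\mathcal At\ge1/6$, $\langle t,q_\sigma\rangle\ge0$ and $\langle t,g\rangle=0$. Hence, for some $\kappa'<\kappa$,
$$\Psi(y)>L,\quad1+\mathcal Ay\ge\frac\omega6,\quad\inf_{\sigma\ge\sigma_0}\langle y,q_\sigma\rangle\ge\mu,\quad\langle y,g\rangle>\sqrt{1-\kappa'}\Big(\|y\|^2-\frac{\mu^2}2\Big)^{1/2}.\tag{S.11}$$

*Step 5: transfer to the sample.* For $\theta$ supported on $S$ with $\sigma=\sigma(\theta)\ge\sigma_0$, put $x_i=X_i^T(\theta_0-\theta)/\sigma$ and $T_i=2F_\sigma(e_i)-1$. Then $e_i=\varepsilon_i+\sigma x_i$ and $\mathbf x=(x_i)_i\in\operatorname{col}(\mathbf X_S)$.

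Let $\mathcal E_S$ be the event, determined by $\mathcal D_S$, that both of the following hold:

- $\|\mathbf x\|_n^2\le2$ for all such $\theta$;
- the empirical and true laws of $(X_S,\varepsilon)$ differ by at most $n^{-1/4}$ on every intersection of two half-spaces.

The dimension of $(X_S,\varepsilon)$ is bounded. The tail bound for the norm of a Gaussian matrix and the Vapnik–Chervonenkis inequality thus give $P(\mathcal E_S^c)\le n^{C}e^{-\sqrt n/C}$ for a constant $C$. So all the $\mathcal E_S$ hold with probability tending to one.

Let $J$ be a fixed Lipschitz function on $[-1,1]$. Write
$$x^M=-M+\int_{-M}^MI(x>r)\,dr,\qquad J(T)=J(-1)+\int_{-1}^1J'(r)I(T>r)\,dr.$$
Each indicator is that of a half-space in $(X_S,\varepsilon)$, and $|x-x^M|\le x^2/M$. On $\mathcal E_S$, uniformly in $\theta$, we therefore have
$$\frac1n\sum_ix_iJ(T_i)=\langle J,q_\sigma\rangle+O(Mn^{-1/4}+M^{-1}).$$
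The remainder tends to zero for $M=n^{1/8}$.

Now condition on $\mathcal D_S$ in $\mathcal E_S$. The $o_p(1)$ terms below are uniform in $S$, $\mathcal D_S$ and $\theta$. Both $t_i$ and $T_i$ are uniformly close to $2\operatorname{rank}(e_i)/n-1$, so $\max_i|t_i-T_i|=o_p(1)$. For a bounded Lipschitz $y$, Chebyshev's inequality in the $g_i$ and the last display with $J=\bar y$ give
$$\langle\mathbf x,\mathbf y\rangle_n=\langle y,q_\sigma\rangle+o_p(1).$$
This extends to all $y\in\mathcal H$ by approximation, since $\|\mathbf x\|_n^2\le2$ and $\|q_\sigma\|\le1$.

Take $y$ from (S.11), and let $v=\mathbf y-\mu\mathbf x/2$. Then
$$\langle v,\mathbf g\rangle_n=\langle y,g\rangle+o_p(1),\qquad\|v\|_n^2\le\|y\|^2-\mu^2/2+o_p(1),\qquad\Psi_n(\mathbf y)=\Psi(y)+o_p(1).$$
For any fixed $\rho\in(L,\Psi(y))$, it follows that $v\in\mathcal S_{\theta,\rho}\cap\mathcal C_{n,\kappa'}$ with conditional probability tending to one. Lemma 1(a) and (S.9) prove (b), with $\delta_0=\rho-L$. ∎

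### S5. Proof of Theorem 4

If $\sigma=0$, then $K_{ij}(\theta_0)=\operatorname{sgn}(\varepsilon_i-\varepsilon_j)/2$, and (i) follows from Theorem 2.

Let $\sigma>0$. Put $\eta=X^T\theta_0$, $s=\eta+\varepsilon$, $\xi=(\eta,s)$ and $Z=\eta$. Condition C1 holds, and $\xi$ has a positive continuous density on $R^2$. By (4.1),
$$a(\xi)=F_1(s)-F_2(\eta),$$
where $F_1$ and $F_2$ are the distribution functions of $\eta+\varepsilon_1$ and $\eta+\varepsilon_1-\varepsilon_2$. Both are Lipschitz increasing bijections from $R$ onto $(0,1)$. Hence $a\ne0$ almost surely, and $a$ vanishes at the points $\zeta_j=(j,F_1^{-1}\{F_2(j)\})$. Both coordinates of $\zeta_j$ tend to infinity, so $K(\zeta_j,\xi')\to0$ for every $\xi'$.

We claim that, for every $x\in\mathcal H$,
$$1+\mathcal Ax\ge0\ \text{ a.s.}\quad\Longrightarrow\quad E\mathcal Ax\le1.\tag{S.12}$$
The function $Bx$ is continuous, by dominated convergence. Suppose that $1+Bx(\zeta_j)<0$. Then $ax\ge\delta>0$ almost everywhere for $\xi$ near $\zeta_j$. Since $a$ is Lipschitz and vanishes at $\zeta_j$, the function $|x|$ exceeds a multiple of $\|\xi-\zeta_j\|_2^{-1}$ there. This function is not locally square integrable in the plane, which is a contradiction.

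Therefore $Bx(\zeta_j)\ge-1$ for all $j$. Letting $j\to\infty$ in (2.2) gives $E(ax)\le1$. Antisymmetry of $K$ gives $EBx=0$, so $E\mathcal Ax=E(ax)$, and (S.12) follows.

By (S.12) and Jensen's inequality, $\Psi(x)\le\log2$ for every $x\in\mathcal H$. Moreover, if $\mathcal Ax\ge0$, then applying (S.12) to all positive multiples of $x$ shows that $\mathcal Ax=0$.

This last fact verifies C2. Indeed, $B\eta$ is bounded and $a\eta$ is essentially unbounded, so $\mathcal A(\gamma\eta)=0$ forces $\gamma=0$. It also determines $\kappa^*$. If $\mathcal A(y+\gamma\eta)\ge0$, then $y=-B(y+\gamma\eta)/a-\gamma\eta$ is a function of $\xi$ alone, so $\|y-g\|^2\ge1$. The choice $y=0$, $\gamma=0$ attains this bound. Thus $\kappa^*=1$, and Theorem 1(i) completes the proof. ∎
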